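# A SHORT PROOF FOR EXTREMAL EXPECTILE PREDICTIONS OF ELLIPTICAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maume-Deschamps, Rullière and Usseglio-Carleve introduced two predictors of the extreme conditional expectiles of an elliptical random field. They proved that these predictors are asymptotically equivalent to the true expectiles, under a tail assumption and a regularity assumption required by an inversion theorem. We derive the equivalence from one identity and the monotonicity of $x\mapsto\mathbb E[(Z-x)_+]$. No inversion theorem is used, and the regularity assumption is removed. The same identity bounds the prediction error at every level, and shows that the absolute error vanishes in the Gaussian, Student, Gaussian Mixture and Slash models. We also recover the Expectile Regression Predictor by a reflection argument.

**Keywords:** *Elliptical distribution; Extremal expectile; Stop-loss transform; Expectile regression; Kriging.*

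**AMS Classification:** 60G60; 60G70; 62M30

## 1. Introduction

Kriging predicts a random field at an unobserved site by an affine function of the observations, chosen by least squares. With the asymmetric loss of Newey and Powell (1987), the same procedure targets a conditional expectile. Maume-Deschamps, Rullière and Usseglio-Carleve (2018), hereafter MRU, computed this affine predictor for elliptical random fields and found that it can be far from its target at extreme levels. They therefore built two extremal predictors from the unconditional distribution. Their main result (Theorem 5.3 in MRU) is that these predictors are equivalent to the conditional expectile as the level tends to $1$ or to $0$.

Their proof starts from an equivalence between two tail functions, which is their Assumption 1. It transforms these functions so as to apply a theorem of Djurčić and Torgašev (2001) on inverses of equivalent functions. That theorem requires one of the inverses to belong to a class $K_c$. This is their Assumption 2, which they check model by model, through polar coordinates and l'Hôpital's rule. For heavy tails, Usseglio-Carleve (2018) reaches extreme conditional expectiles through conditional quantiles, under a regular variation hypothesis.

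Here we compare the predictor and its target directly. The expectile equation involves the stop-loss transform *divided by $x$*. Since the stop-loss transform is non-increasing, the relative error of an approximate solution is at most its relative residual in that equation. Assumption 1 says precisely that this residual tends to zero. The theorem follows, without Assumption 2 and with an error bound.

The stop-loss form of the expectile equation is classical (see Newey and Powell, 1987; Bellini et al., 2014; Drapeau and Tadese, 2019, Equation (3.2)). So is the principle that a growth condition allows equivalences to be inverted (see Bingham et al., 1987; Buldygin et al., 2005). Our contribution is to observe that the expectile equation always satisfies such a condition, in a form strong enough to make the inversion theory unnecessary.

Section 2 describes the model, and Section 3 derives the expectile equation. Section 4 gives a short proof of the regression theorem of MRU. The main theorem is proved in Section 5, using only Sections 2 and 3. Section 6 deals with the size of the error. The examples are computed in the Appendix.

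## 2. Elliptical distributions

Let $X_1\in\mathbb R^N$, $N\ge1$, collect the observations of the field, and let $X_2\in\mathbb R$ be its value at the prediction site. As in MRU, the vector $X=(X_1,X_2)$ is a consistent elliptical vector. We take the representation of Kano (1994) as the definition.

**Definition 2.1.** *The vector $X$ is consistent elliptical, with parameters $\mu$ and $\Sigma=\Lambda\Lambda^T$ invertible, if*
$$X\overset d=\mu+\Lambda G/\epsilon,$$
*where $G$ is standard Gaussian in $\mathbb R^{N+1}$ and $\epsilon$ is a positive random variable independent of $G$. Its radius is $R=\|G\|/\epsilon$.*

Split $\mu$, $\Sigma$ and $G$ into blocks of sizes $N$ and $1$. For an observed value $x_1$, put
$$\kappa=\Sigma_{11}^{-1}\Sigma_{12},\qquad q_1=(x_1-\mu_1)^T\Sigma_{11}^{-1}(x_1-\mu_1),$$
$$\mu_{2|1}=\mu_2+\kappa^T(x_1-\mu_1),\qquad \sigma_{2|1}=(\Sigma_{22}-\Sigma_{21}\kappa)^{1/2}>0.$$
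Choosing $\Lambda$ block triangular, we may write
$$X_1=\mu_1+\Sigma_{11}^{1/2}G_1/\epsilon,\qquad X_2=\mu_2+\kappa^T(X_1-\mu_1)+\sigma_{2|1}Z,\qquad Z=G_2/\epsilon. \tag{2.1}$$

Two conditions are needed for the objects under study to be defined, and we assume them throughout. First, $Z$ is integrable. Second, $X_1$ has a finite density at $x_1$, that is,
$$M=\mathbb E\big[\epsilon^Ne^{-q_1\epsilon^2/2}\big]<\infty .$$
The second condition is automatic when $x_1\ne\mu_1$.

**Proposition 2.1** (Conditional distribution)**.** *Let $w(s)=s^Ne^{-q_1s^2/2}/M$. Let $\epsilon^*$ be independent of $G_2$, with distribution $w(s)\,\mathbb P(\epsilon\in ds)$, and let $Z^*=G_2/\epsilon^*$. Given $X_1=x_1$, the variable $X_2$ is distributed as $\mu_{2|1}+\sigma_{2|1}Z^*$. Both $Z$ and $Z^*$ are symmetric, integrable and unbounded.*

*Proof.* Given $\epsilon=s$, the density of $X_1$ at $x_1$ is proportional to $w(s)$. Since $G_2$ is independent of $(X_1,\epsilon)$, Bayes' formula and (2.1) give the conditional distribution. Symmetry and unboundedness are inherited from $G_2$. Finally, $w(s)/s\le 1/M+w(s)$, so $\mathbb E[1/\epsilon^*]<\infty$. □

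In the notation of MRU, $Z$ and $Z^*$ are the standardized univariate elliptical variables attached to the radius $R$ and to the conditional radius $R^*$. We keep these two letters as subscripts.

## 3. Theoretical Expectiles

For an integrable variable $Y$ and $\alpha\in\,]0,1[$, the expectile $e_\alpha(Y)$ is the solution $e$ of
$$\alpha\,\mathbb E[(Y-e)_+]-(1-\alpha)\,\mathbb E[(e-Y)_+]=0. \tag{3.1}$$
It exists and is unique, because the left side decreases strictly and continuously from $+\infty$ to $-\infty$. If $Y$ is square integrable, (3.1) is the first order condition for minimizing $\mathbb E[\mathcal S_\alpha(Y-e)]$, where
$$\mathcal S_\alpha(x)=\alpha x^2\mathbb 1_{\{x\ge0\}}+(1-\alpha)x^2\mathbb 1_{\{x<0\}}$$
is strictly convex. Equation (3.1) shows that
$$e_\alpha(m+\sigma Y)=m+\sigma e_\alpha(Y)\quad(\sigma>0),\qquad e_{1-\alpha}(-Y)=-e_\alpha(Y). \tag{3.2}$$

MRU express their results through the following functions, which we need only on the positive half-line.

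**Definition 3.1.** *For $x>0$, let*
$$\Psi_R(x)=\mathbb P(Z\le x)+\frac1x\,\mathbb E\big[Z\mathbb 1_{\{Z>x\}}\big].$$
*We also write $h_R=\Psi_R-1$ and $\pi_R(x)=\mathbb E[(Z-x)_+]$. The functions $\Psi_{R^*}$, $h_{R^*}$ and $\pi_{R^*}$ are defined in the same way from $Z^*$.*

**Lemma 3.1.** *The function $\pi_R$ is positive and non-increasing, and*
$$h_R(x)=\frac{\pi_R(x)}{x}. \tag{3.3}$$
*Moreover, $h_R$ is a decreasing bijection of $]0,+\infty[$ onto itself. The same holds for $R^*$.*

*Proof.* Divide $\pi_R(x)=\mathbb E[Z\mathbb 1_{\{Z>x\}}]-x\,\mathbb P(Z>x)$ by $x$ to get (3.3). On $[0,+\infty[$, the function $\pi_R$ is non-increasing and $1$-Lipschitz, and it is positive since $Z$ is unbounded above. Hence $\pi_R(x)/x$ decreases strictly and continuously from $+\infty$ to $0$. □

**Proposition 3.2.** *For $\alpha\in\,]\frac12,1[$, put $t_\alpha=\frac{1-\alpha}{2\alpha-1}$ and $u_\alpha=h_{R^*}^{-1}(t_\alpha)$. Then*
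$$e_\alpha(X_2|X_1=x_1)=\mu_{2|1}+\sigma_{2|1}u_\alpha,\qquad e_{1-\alpha}(X_2|X_1=x_1)=\mu_{2|1}-\sigma_{2|1}u_\alpha. \tag{3.4}$$

*Proof.* As $Z^*$ is centered, $\mathbb E[(e-Z^*)_+]=e+\pi_{R^*}(e)$. Equation (3.1) for $Z^*$ thus reads $\pi_{R^*}(e)=t_\alpha e$, and $u_\alpha$ solves it. Conclude with (3.2) and the symmetry of $Z^*$. □

In the same way, $e_\alpha(Z)=-e_{1-\alpha}(Z)=\Psi_R^{-1}\big(\frac{\alpha}{2\alpha-1}\big)$ for $\alpha>\frac12$, and $e_{1/2}(Z)=0$.

## 4. Expectile Regression

This section reproves Theorem 4.4 of MRU, and is not used afterwards. The use of convexity to identify a regression slope under an elliptical design is known from Li and Duan (1989). Here it reduces to a reflection.

**Theorem 4.1** (Expectile Regression Predictor)**.** *Let $X$ be square integrable, so that the loss is finite, and let $\alpha\in\,]0,1[$. The unique minimizer of $\mathbb E[\mathcal S_\alpha(X_2-\beta^TX_1-\beta_0)]$ is*
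$$\beta^*=\kappa,\qquad\beta_0^*=\mu_2-\kappa^T\mu_1+\sigma_{2|1}e_\alpha(Z).$$
*Thus $\beta^{*T}x_1+\beta_0^*=\mu_{2|1}+\sigma_{2|1}e_\alpha(Z)$, and*
$$\beta^{*T}X_1+\beta_0^*\overset d=\mu_2+\sigma_{2|1}e_\alpha(Z)+\big(\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big)^{1/2}Z .$$

*Proof.* Put $c=\beta_0+\beta^T\mu_1-\mu_2$. By (2.1), the residual equals $W-V$, with
$$W=\sigma_{2|1}Z-c,\qquad V=(\beta-\kappa)^T(X_1-\mu_1).$$
Replacing $G_1$ by $-G_1$ shows that $(W,V)\overset d=(W,-V)$. By convexity,
$$\mathbb E[\mathcal S_\alpha(W-V)]=\tfrac12\,\mathbb E[\mathcal S_\alpha(W-V)+\mathcal S_\alpha(W+V)]\ge\mathbb E[\mathcal S_\alpha(W)].$$
By strict convexity, equality holds exactly when $V=0$ almost surely, that is, when $\beta=\kappa$. The right side is minimal exactly at $c=\sigma_{2|1}e_\alpha(Z)$. The last claim holds because $\kappa^T\Sigma_{11}^{1/2}G_1$ is centered Gaussian, independent of $\epsilon$, with variance $\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. □

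## 5. Extremal Expectiles

Regression thus uses the expectile of $Z$ where that of $Z^*$ is needed. The extremal predictors correct for this through the following relation between the two tails, which is Assumption 1 of MRU.

**Assumption 1.** *For some $\ell\in\,]0,+\infty[$ and $\gamma\in\mathbb R$,*
$$\rho(x):=\frac{1-\Psi_{R^*}(x)}{\ell\,\big(1-\Psi_R(x^\gamma)\big)}=\frac{h_{R^*}(x)}{\ell\,h_R(x^\gamma)}\ \underset{x\to+\infty}{\longrightarrow}\ 1. \tag{5.1}$$

Necessarily $\gamma>0$. Otherwise $h_R(x^\gamma)\ge h_R(1)>0$ for $x\ge1$, and $\rho$ would tend to $0$.

The next proposition supplies examples. It is proved in the Appendix and plays no part in the proof of the main theorem.

**Proposition 5.1.** *Assumption 1 holds, with $\rho(x)=1+O(x^{-2})$, in the following two cases.*

*(i) The variable $\epsilon$ takes finitely many values with positive probability, the smallest being $\theta$, and no others. Then $\gamma=1$ and $\ell=w(\theta)$.*

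*(ii) The variable $\epsilon$ has density $s^{a-1}k(s)$, where $a>1$ and $|k(s)-k_0|\le Cs^2$ for all $s>0$ and some $k_0,C>0$. Then*
$$\gamma=1+\frac Na,\qquad \ell=\frac{2^{N/2}\,a(a-1)\,\Gamma\big(\frac{N+a+1}2\big)}{M\,(N+a)(N+a-1)\,\Gamma\big(\frac{a+1}2\big)}. \tag{5.2}$$

Table 1 lists the four models treated by MRU. Substituting $M$ gives the coefficients of their Table 3.

| Distribution | $\epsilon$ | Case | $M$ |
|---|---|---|---|
| Gaussian | $1$ | (i) | $e^{-q_1/2}$ |
| Gaussian Mixture | $\theta_j$ with probability $p_j$ | (i) | $\sum_jp_j\theta_j^Ne^{-q_1\theta_j^2/2}$ |
| Student, $\nu>1$ | $\chi_\nu/\sqrt\nu$ | (ii), $a=\nu$ | $\big(\frac2\nu\big)^{N/2}\frac{\Gamma(\frac{N+\nu}2)}{\Gamma(\frac\nu2)}\big(1+\frac{q_1}\nu\big)^{-\frac{N+\nu}2}$ |
| Slash, $a>1$ | $\mathrm{Beta}(a,1)$ | (ii) | $\frac a2\big(\frac2{q_1}\big)^{\frac{N+a}2}\Gamma\big(\frac{N+a}2\big)\chi^2_{N+a}(q_1)$ |

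Table 1. Classical models. Here $\chi^2_m(\cdot)$ is the chi-square distribution function. For the Slash model with $q_1=0$, $M=a/(N+a)$.

**Definition 5.1** (Extremal predictors of MRU)**.** *For $\alpha>\frac12$ and $\alpha<\frac12$ respectively, let*
$$\hat{\hat e}_{\alpha\uparrow}=\mu_{2|1}+\sigma_{2|1}\left[\Psi_R^{-1}\left(1-\frac{\alpha-1}{(2\alpha-1)\ell}\right)\right]^{\frac1\gamma},\qquad
\hat{\hat e}_{\alpha\downarrow}=\mu_{2|1}-\sigma_{2|1}\left[\Psi_R^{-1}\left(1-\frac{\alpha}{(2\alpha-1)\ell}\right)\right]^{\frac1\gamma}.$$

For $\alpha>\frac12$, put $v_\alpha=\big[h_R^{-1}(t_\alpha/\ell)\big]^{1/\gamma}$. The definition becomes
$$\hat{\hat e}_{\alpha\uparrow}=\mu_{2|1}+\sigma_{2|1}v_\alpha,\qquad\hat{\hat e}_{(1-\alpha)\downarrow}=\mu_{2|1}-\sigma_{2|1}v_\alpha. \tag{5.3}$$
In view of (3.4), we have to compare $u_\alpha$ with $v_\alpha$.

**Proposition 5.2** (Comparison at every level)**.** *For all $\alpha\in\,]\frac12,1[$, the ratio $u_\alpha/v_\alpha$ lies between $1$ and $\rho(v_\alpha)$.*

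*Proof.* Write $u=u_\alpha$ and $v=v_\alpha$. By definition, $\ell\,h_R(v^\gamma)=t_\alpha=h_{R^*}(u)$. Hence, by (3.3),
$$\rho(v)=\frac{h_{R^*}(v)}{h_{R^*}(u)}=\frac uv\cdot\frac{\pi_{R^*}(v)}{\pi_{R^*}(u)}. \tag{5.4}$$
If $u\ge v$, the last fraction is at least $1$, so $1\le u/v\le\rho(v)$. If $u\le v$, it is at most $1$, so $\rho(v)\le u/v\le1$. □

**Theorem 5.3** (Equivalence with theoretical expectiles)**.** *Under Assumption 1 alone,*
$$\hat{\hat e}_{\alpha\uparrow}\underset{\alpha\to1}{\sim}e_\alpha(X_2|X_1=x_1),\qquad\hat{\hat e}_{\alpha\downarrow}\underset{\alpha\to0}{\sim}e_\alpha(X_2|X_1=x_1).$$

*Proof.* As $\alpha\to1$, we have $t_\alpha\to0$, so $v_\alpha\to+\infty$ by Lemma 3.1. Then $\rho(v_\alpha)\to1$, and Proposition 5.2 gives $u_\alpha/v_\alpha\to1$. For either sign, it follows that
$$\frac{\mu_{2|1}\pm\sigma_{2|1}u_\alpha}{\mu_{2|1}\pm\sigma_{2|1}v_\alpha}\longrightarrow1 .$$
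By (3.4) and (5.3), these are the two equivalences. □

**Remark 1** (The second assumption always holds)**.** Let $f$ be the inverse of $1/h_{R^*}$, with $f(0)=0$. It is continuous, increasing and unbounded. Assumption 2 of MRU is satisfied as soon as $f$ belongs to $K_c$, which means that $f(\lambda y)/f(y)\to1$ as $y\to+\infty$ and $\lambda\to1$. Take $u=f(\lambda y)$ and $v=f(y)$, so that $h_{R^*}(v)/h_{R^*}(u)=\lambda$. The second equality in (5.4) shows, as above, that $f(\lambda y)/f(y)$ lies between $1$ and $\lambda$. Hence $f\in K_c$ in every model.

**Remark 2** (Quantiles)**.** The factor $1/x$ in (3.3) has no counterpart in the quantile problem of Maume-Deschamps et al. (2017). Indeed, the tails $1/\log x$ and $1/\log(2x)$ are equivalent, while their high quantiles differ by a factor $2$.

## 6. Error study

In the numerical study of MRU, the absolute error of the extremal predictor appears to vanish as $\alpha\to1$. This does not follow from an equivalence between two diverging quantities, but it does follow from Proposition 5.2.

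**Corollary 6.1.** *Under Assumption 1, for all $\alpha\in\,]\frac12,1[$,*
$$\big|\hat{\hat e}_{\alpha\uparrow}-e_\alpha(X_2|X_1=x_1)\big|\le\sigma_{2|1}\,v_\alpha\,|\rho(v_\alpha)-1|. \tag{6.1}$$
*The predictor $\hat{\hat e}_{(1-\alpha)\downarrow}$ has the same absolute error. In both cases of Proposition 5.1, this error tends to $0$ as $\alpha\to1$. In case (ii), it is $O\big((1-\alpha)^{1/(N+a)}\big)$.*

*Proof.* Both errors equal $\sigma_{2|1}v_\alpha|u_\alpha/v_\alpha-1|$, so Proposition 5.2 gives (6.1). If $\rho(x)=1+O(x^{-2})$, the bound is $O(1/v_\alpha)$, which tends to $0$. In case (ii), Equation (8.2) below gives
$$1-\alpha\sim t_\alpha=\ell\,h_R(v_\alpha^\gamma)\sim K\,v_\alpha^{-(N+a)}$$
for a constant $K>0$, hence the rate. □

The numbers $u_\alpha$ and $v_\alpha$ depend on the observations but not on the prediction site. The same limit and rate therefore hold for the root mean square error over any fixed finite set of sites, which is the criterion tabulated by MRU.

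## 7. Conclusion

The equivalence between the extremal predictors and the conditional expectiles comes down to identity (5.4). Once the conditional distribution is identified, the proof uses only that $Z$ and $Z^*$ are symmetric, integrable and unbounded. To apply the predictors to a new elliptical model, it is thus enough to find $\gamma$ and $\ell$. Any rate of convergence in Assumption 1 then passes to the predictors through (6.1).

## 8. Appendix

**Proof of Proposition 5.1.** Let $\varphi$ be the standard Gaussian density and, for $y>0$, let
$$H(y)=\frac{\mathbb E[(G_2-y)_+]}{y}=\frac1y\int_0^{+\infty}z\,\varphi(y+z)\,dz .$$
Conditioning on $\epsilon$ and on $\epsilon^*$ in (3.3) gives
$$h_R(x)=\mathbb E[H(\epsilon x)],\qquad h_{R^*}(x)=\mathbb E[H(\epsilon^*x)]=\mathbb E[w(\epsilon)H(\epsilon x)]. \tag{8.1}$$

*Case (i).* For $y>0$ and $c,z\ge0$, we have $\varphi(y+c+z)\le e^{-c^2/2}\varphi(y+z)$. Hence $H(sx)\le e^{-(s-\theta)^2x^2/2}H(\theta x)$ for $s>\theta$. Each finite sum in (8.1) therefore equals its term $\epsilon=\theta$ multiplied by $1+O(e^{-\delta x^2})$, for some $\delta>0$. Thus
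$$h_{R^*}(x)/h_R(x)=w(\theta)\big(1+O(e^{-\delta x^2})\big).$$

*Case (ii).* We use the usual rescaling for tails of products (cf. Breiman, 1965). For $p>1$, Tonelli's theorem gives
$$I(p):=\int_0^{+\infty}y^{p-1}H(y)\,dy=\frac{\mathbb E[(G_2)_+^p]}{p(p-1)}=\frac{2^{p/2-1}\,\Gamma\big(\frac{p+1}2\big)}{\sqrt\pi\,p(p-1)} .$$
The substitution $y=sx$ in (8.1) yields
$$x^ah_R(x)=\int_0^{+\infty}y^{a-1}k(y/x)H(y)\,dy=k_0I(a)+O(x^{-2}), \tag{8.2}$$
the remainder being at most $C\,I(a+2)\,x^{-2}$ in absolute value.

The density of $\epsilon^*$ is $s^{N+a-1}k^*(s)$, where $k^*(s)=k(s)e^{-q_1s^2/2}/M$. It satisfies
$$|k^*(s)-k_0/M|\le(C+k_0q_1/2)\,s^2/M .$$
The same computation therefore gives
$$x^{N+a}h_{R^*}(x)=k_0I(N+a)/M+O(x^{-2}). \tag{8.3}$$
Take $\gamma=1+N/a$, and divide (8.3) by (8.2) evaluated at $x^\gamma$. Since $a\gamma=N+a$ and $\gamma>1$,
$$\frac{h_{R^*}(x)}{h_R(x^\gamma)}=\frac{I(N+a)}{M\,I(a)}+O(x^{-2}),$$
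and the constant on the right is the value of $\ell$ in (5.2). □

**Entries of Table 1.** The first two rows are immediate. For the Student model, $k(s)=k_0e^{-\nu s^2/2}$, and case (ii) applies with $C=k_0\nu/2$. For the Slash model, $k(s)=a\mathbb 1_{\{s<1\}}$, and it applies with $k_0=C=a$. In both models, $M$ is obtained from
$$\int_0^Ls^{p-1}e^{-bs^2/2}\,ds=\frac12\Big(\frac2b\Big)^{p/2}\Gamma\Big(\frac p2\Big)\,\chi^2_p(bL^2)\qquad(p,b>0),$$
with $L=+\infty$ and $L=1$ respectively.
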